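# Lower Bounds on Wyner's Common Information and a Sharp Threshold for Student Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sula and Gastpar gave a lower bound on Wyner's common information that is exact for two observations of one signal in i.i.d. Gaussian noise. We derive a family of lower bounds, indexed by $\nu\ge d$, for pairs of $d$-dimensional vectors with finite differential entropy and a finite logarithmic moment. For scalar pairs of finite variance, the family recovers their bound as $\nu\to\infty$. On their Laplace example it gains $0.329$ nats, and no bound can gain more than $0.578$. The new bounds are exact for i.i.d. Student noise with $\nu\ge d$ degrees of freedom: every signal with a finite logarithmic moment is itself an optimal common variable. The threshold is sharp. For $\nu<d$, every such signal that has a density is strictly suboptimal.

## I. Introduction

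When two measurements have a common cause, one may ask whether that cause is the most economical explanation of their dependence. Wyner's common information [1],

$$C(X;Y)=\inf_{W:\,X-W-Y} I(X,Y;W),$$

makes the question precise. For finite alphabets, it is the least common rate in the Gray–Wyner network at minimum sum rate, and also the least rate of shared randomness needed to simulate the pair. It is NP-hard to compute [2], and few exact values are known; see [3] for a survey.

For continuous variables, the Gaussian pair was solved in [4]. Yang and Chen [5] showed that an arbitrary signal, observed twice in i.i.d. Gaussian noise, is itself an optimal $W$. Li and El Gamal [6] determined $C(X;Y)$ up to an additive constant for log-concave scalar pairs. Sula and Gastpar [7] proved a general lower bound. For unit variances and correlation $\rho\ge0$, it reads

$$C(X;Y)\ \ge\ L_G:=h(X,Y)-\log\big(2\pi e(1-\rho)\big), \tag{1}$$

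and it is tight for the channels of [5].

In this paper, we determine how far this picture extends along the Student family, which joins Cauchy noise to Gaussian noise. In dimension $d$, it extends exactly to $\nu\ge d$ degrees of freedom. In that range we construct a lower bound that is tight for Student noise. Below it, we construct a common variable that beats the signal, provided the signal's support is rich enough. We know of no earlier non-Gaussian noise density for which $C(X;Y)$ was found for general inputs.

The lower bound comes from an inequality for independent vectors, averaged over $W$. This is the dual method of Witsenhausen [8]; see also [9]. At $\nu=d$, the required inequality is the logarithmic Hardy–Littlewood–Sobolev inequality of Carlen and Loss [10] and Beckner [11]. For $\nu>d$ we find a suitable kernel and prove the inequality. The scalar step adapts a transport argument of Calvez and Carrillo [12]. The vector step uses McCann's displacement convexity [13] in the logarithm of the radius. Our analysis of the kernel follows the treatment of Bessel function ratios in [14]–[16].

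Our notation is as follows. Logarithms are natural. A random vector $U$ is *regular* if it has a density with finite differential entropy and $\mathbb E\log(1+|U|)<\infty$. A prime on a random variable denotes an independent copy. The vector $N$ is standard Gaussian in $\mathbb R^d$, and $\omega$ is uniform on the unit sphere. For densities $u,f$, we write $f_a=f(\cdot-a)$ and $H(u,f)=-\int u\log f$.

## II. Main Result

Fix $\nu>0$, and let $Z\in\mathbb R^d$ have the Student density

$$f(x)=f(0)\,(1+|x|^2)^{-(\nu+d)/2}.$$

Equivalently, $Z=N/\sqrt{2G_\nu}$, where $G_\nu$ is an independent Gamma variable of shape $\nu/2$ and unit scale. At frequencies of length $t$, its characteristic function is

$$\varphi_\nu(t)=\mathbb E\,e^{-t^2/(4G_\nu)}=\frac{2^{1-\nu/2}}{\Gamma(\nu/2)}\,t^{\nu/2}K_{\nu/2}(t),$$

where $K$ is the modified Bessel function of the second kind. Put

$$m(t)=\frac{\varphi_d(t)}{\varphi_\nu(t)},\qquad j(r)=\mathbb E\cos(r\omega_1).$$

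Then $0\le1-j(r)\le\min\{2,r^2/(2d)\}$ and $m(0)=1$. As $t\to\infty$, $m(t)$ is asymptotic to a positive multiple of $t^{(d-\nu)/2}$. For $\nu>d$ we can therefore define

$$\psi(r)=(\nu+d)\int_0^\infty\big(1-j(tr)\big)\,m(t)\,\frac{dt}{t}. \tag{2}$$

For $\nu=d$, define $\psi(r)=2d\log r$.

**Theorem 1.** *Let $X,Y\in\mathbb R^d$ with $(X,Y)$ regular. For every $\nu\ge d$ and $s>0$,*

$$C(X;Y)\ \ge\ L_{\nu,s}:=h(X,Y)-2h(sZ)-\mathbb E\,\psi\big(|X-Y|/s\big)+\mathbb E\,\psi(|Z-Z'|). \tag{3}$$

*If $\sigma^2=\mathbb E|X-Y|^2/(2d)$ is finite, then*

$$\liminf_{\nu\to\infty}L_{\nu,\sigma\sqrt\nu}\ \ge\ h(X,Y)-d\log(2\pi e\sigma^2). \tag{4}$$

**Theorem 2.** *Let $X=A+sZ$ and $Y=A+sZ'$, where $s>0$, the signal $A\in\mathbb R^d$ is independent of $(Z,Z')$, and $\mathbb E\log(1+|A|)<\infty$.*

*(i) If $\nu\ge d$, then (3) holds with equality, and*

$$C(X;Y)=I(X,Y;A)=h(X,Y)-2h(sZ).$$

*(ii) If $0<\nu<d$, and no nonzero real-analytic function on $\mathbb R^d$ vanishes on the whole support of $A$, then*

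$$C(X;Y)<I(X,Y;A).$$

Theorem 1 is proved in Section V. The two parts of Theorem 2 are proved in Sections III and VI.

**Remark 1.** For a standardized scalar pair with $\rho\ge 0$, we have $\sigma^2=1-\rho$, and the right side of (4) is $L_G$. The supremum of the bounds (3) is therefore never below (1).

**Remark 2.** The condition in (ii) holds whenever the support of $A$ has positive Lebesgue measure. For $d=1$, it suffices that the support has a finite accumulation point. Some condition is necessary, since both sides vanish when $A$ is constant.

## III. Additive "Student Channel" Distributions

### A. Lower Bound

In the setting of Theorem 2, the pair $(X,Y)$ has a logarithmic moment and $h(X,Y)\ge2h(sZ)$, so it is regular. Let $\nu\ge d$. Since $X-Y=s(Z-Z')$, the last two terms of (3) cancel. What remains is $I(X,Y;A)$, which the choice $W=A$ attains. This proves Theorem 2(i).

### B. Upper Bound

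To improve on $W=A$, we split a small product component off the joint density. The construction is not specific to Student noise.

**Lemma 1.** *Let $X=A+Z$ and $Y=A+Z'$, where $A,Z,Z'$ are independent, $A$ has a logarithmic moment, and $Z$ has any positive regular density $f$. Let $u,v$ be regular densities. Suppose that a bounded measurable function $c$, of either sign, and a constant $B$ satisfy*

$$v=\mathbb E[c(A)f_A],\qquad |c(a)|\,u\le Bf_a\quad\text{for all }a.$$

*If*

$$\Delta:=h(u)+h(v)-h(f)-\mathbb E[c(A)H(u,f_A)]>0,$$

*then $C(X;Y)<I(X,Y;A)$.*

*Proof.* Integrating $v$ gives $\mathbb E\,c(A)=1$. For small $\varepsilon>0$, the function

$$f_a^\varepsilon=\frac{f_a-\varepsilon c(a)u}{1-\varepsilon c(a)}$$

is a probability density, and $f_a^\varepsilon/f_a=1+O(\varepsilon)$ uniformly. The joint density of $(X,Y)$ is exactly

$$\mathbb E[f_A(x)f_A(y)]=\mathbb E\big[(1-\varepsilon c(A))f^\varepsilon_A(x)f_A(y)\big]+\varepsilon\,u(x)v(y).$$

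The right side is a mixture of product densities. Let $W$ be its mixing variable.

Relative entropy is at most the $\chi^2$ divergence, so $D(f_a^\varepsilon\|f_a)=O(\varepsilon^2)$ uniformly in $a$. Writing $h(f_a^\varepsilon)=H(f_a^\varepsilon,f_a)-D(f_a^\varepsilon\|f_a)$, we obtain

$$(1-\varepsilon c(a))\,h(f_a^\varepsilon)=h(f)-\varepsilon c(a)H(u,f_a)+O(\varepsilon^2).$$

Adding the entropies of all the components gives

$$h(X,Y|W)=2h(f)+\varepsilon\Delta+O(\varepsilon^2).$$

For small $\varepsilon$, this exceeds $h(X,Y|A)=2h(f)$. ∎

### C. Example 1

For scalar Cauchy noise of scale $s$, we have $\nu=d=1$. Every input with a logarithmic moment therefore satisfies

$$C(X;Y)=h(X,Y)-2\log(4\pi s).$$

For rotation-invariant Cauchy noise in the plane, we have $\nu=1<d=2$. There the signal is suboptimal even when it is a standard Gaussian vector.

### D. Example 2

Logistic and Laplace noise both have exponential tails, yet they fall on opposite sides. We again assume that $A$ has a logarithmic moment.

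Let $U,V$ be independent regular scalars with distribution functions $F,G$, and let $u=F'$. Since $F(U)$ is uniform and $\log x\le x-1$,

$$h(U)-2=\mathbb E\log\frac{F(U)(1-F(U))}{u(U)}\le\int F(1-F)-1 .$$

Also, $\mathbb E|U-V|=\int[F(1-F)+G(1-G)+(F-G)^2]$. Hence $h(U)+h(V)\le2+\mathbb E|U-V|$, and averaging over $W$ gives

$$C(X;Y)\ge h(X,Y)-2-\mathbb E|X-Y|.$$

Standard logistic noise has $h(Z)=\mathbb E|Z-Z'|=2$. For this noise the signal is therefore always optimal.

Now take $f(x)=e^{-|x|}/2$, and suppose that $A$ has a density $p_A$ bounded away from zero on an interval. Let $u=v$ be a fixed smooth bump density, rescaled to width $\delta$ and placed inside that interval. Since $f-f''$ is the unit mass at zero, Lemma 1 applies with $c=(u-u'')/p_A$. For $U\sim u$,

$$\mathbb E[c(A)H(u,f_A)]=\log2+\mathbb E|U-U'|-2\int u^2 .$$

The integral is proportional to $1/\delta$, while $h(u)=\log\delta+O(1)$. Thus $\Delta>0$ for small $\delta$, and the signal is suboptimal.

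## IV. Laplace Distributions

The bivariate Laplace source of [7, Sec. IV], with correlation $0\le\rho<1$, can be written as

$$X=\sqrt S\big(\sqrt\rho\,N_0+\sqrt{1-\rho}\,N_1\big),\qquad Y=\sqrt S\big(\sqrt\rho\,N_0+\sqrt{1-\rho}\,N_2\big).$$

Here $S$ is standard exponential, the $N_i$ are standard Gaussian, and all four are independent. Let $\gamma$ be Euler's constant.

Take $\nu=3$ and $s=\sqrt{1-\rho}$. Then $\varphi_3(t)=(1+t)e^{-t}$, $m(t)=1/(1+t)$ and $h(Z)=\log(8\pi)-2$. The characteristic function of $(X-Y)/s$ is $1/(1+t^2)$. From (2),

$$\mathbb E\,\psi(|X-Y|/s)=4\int_0^\infty\frac{t\,dt}{(1+t^2)(1+t)}=\pi,$$

$$\mathbb E\,\psi(|Z-Z'|)=4\int_0^\infty\Big(\frac1{1+t}-(1+t)e^{-2t}\Big)\frac{dt}t=4\gamma+4\log2-2 .$$

For an upper bound, choose $W=(S,N_0)$. Since $\mathbb E\log S=-\gamma$, this gives $h(X,Y|W)=\log(2\pi e(1-\rho))-\gamma$. Combining this with (3), for every $0\le\rho<1$,

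$$0.329<3+4\gamma-\pi-\log(2\pi)\ \le\ C(X;Y)-L_G\ \le\ \gamma<0.578 .$$

Theorem 1 thus removes more than half of the error of (1) at each of these correlations.

## V. Proof of Theorem 1

### A. Preliminary

We use two identities. First, if $Q$ is rotation invariant with characteristic function $\phi(|\cdot|)$, then

$$\mathbb E\,j(t|x+Q|)=j(t|x|)\,\phi(t). \tag{5}$$

This follows from $j(t|x|)=\mathbb E\cos(t\,\omega\cdot x)$. Second,

$$\log(1+r^2)=2\int_0^\infty\big(1-j(tr)\big)\varphi_d(t)\,\frac{dt}t. \tag{6}$$

To see this, write $\log(1+r^2)=\int_0^\infty(1-e^{-\lambda r^2})e^{-\lambda}\,d\lambda/\lambda$. Since $|N|^2$ has the law of $2G_d$, we have $e^{-\lambda r^2}=\mathbb E\,j(2r\sqrt{\lambda G_d})$. The substitution $t=2\sqrt{\lambda G_d}$ gives (6).

**Lemma 2.** *Let $\nu>d$.*

*(a) We have $\psi(r)=\int_0^r\chi(\tau)\,d\tau/\tau$, where $\chi$ is continuous and nondecreasing, and $0\le\chi\le\nu+d$.*

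*(b) The function $x\mapsto\mathbb E\,\psi(|x-Z|)+\log f(x)$ is a finite constant.*

*Proof.* Part (a) is proved in Appendix A. It shows that $\psi$ grows at most logarithmically, so the expectation in (b) is finite. By (2), (5) and (6),

$$\mathbb E\,\psi(|x-Z|)-\mathbb E\,\psi(|Z|)=(\nu+d)\int_0^\infty\big(1-j(t|x|)\big)\varphi_\nu(t)m(t)\frac{dt}t=\frac{\nu+d}2\log(1+|x|^2).$$

This is (b). ∎

By (a), the function $\psi$ is nondecreasing and uniformly continuous, and $p\mapsto\psi(e^p)$ is convex.

### B. An entropy inequality with Student extremizers

**Theorem 3.** *Let $\nu\ge d$. For independent regular $U,V\in\mathbb R^d$,*

$$h(U)+h(V)-\mathbb E\,\psi(|U-V|)\ \le\ 2h(Z)-\mathbb E\,\psi(|Z-Z'|). \tag{7}$$

*Proof.* For $\nu=d$, (7) is the sharp logarithmic Hardy–Littlewood–Sobolev inequality [10], [11]. Assume from now on that $\nu>d$.

*Step 1: reductions.* The characteristic functions of $U$ and $V$ satisfy $2\operatorname{Re}(\hat u\,\overline{\hat v})\le|\hat u|^2+|\hat v|^2$. By (2), this implies

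$$2\,\mathbb E\,\psi(|U-V|)\ge\mathbb E\,\psi(|U-U'|)+\mathbb E\,\psi(|V-V'|).$$

It therefore suffices to prove, for every regular $U$, that

$$\mathbb E\,\psi(|U-U'|)-\mathbb E\,\psi(|Z-Z'|)\ \ge\ 2h(U)-2h(Z). \tag{8}$$

Replace the density $u$ of $U$ by its symmetric decreasing rearrangement. This preserves the entropy and does not increase the logarithmic moment. By the Riesz rearrangement inequality [17, Thm. 3.7], it does not decrease $\mathbb P(|U-U'|\le r)$ for any $r$. So it does not increase $\mathbb E\,\psi(|U-U'|)$.

Next replace $U$ by $U+\varepsilon N$, with $N$ independent of $U$. The entropy does not decrease. By uniform continuity of $\psi$, the left side of (8) converges to its original value as $\varepsilon\to0$. We may thus assume that $u$ is radial, smooth, positive and bounded.

*Step 2: the case $d=1$.* Let $T$ be the increasing diffeomorphism of $\mathbb R$ such that $T(Z)$ has density $u$. Then $T'=f/(u\circ T)$, so $\log T'(Z)$ is integrable with mean $h(U)-h(Z)$. For $x<y$,

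$$\psi(T(y)-T(x))-\psi(y-x)\ \ge\ \chi(y-x)\log\frac{T(y)-T(x)}{y-x}\ \ge\ \psi'(y-x)\int_x^y\log T'(z)\,dz. \tag{9}$$

The first inequality is the convexity of $\psi(e^p)$, and the second is Jensen's inequality.

The function $\psi'$ is integrable on $(0,1)$ and bounded on $[1,\infty)$. We may therefore differentiate Lemma 2(b), which gives

$$f'(x)=\int\operatorname{sgn}(y-x)\,\psi'(|y-x|)\,f(x)f(y)\,dy .$$

Integrate this over $x<z$. The region $y<z$ contributes zero by antisymmetry, so

$$f(z)=\iint_{x<z<y}\psi'(y-x)f(x)f(y)\,dx\,dy. \tag{10}$$

Now integrate (9) against $2f(x)f(y)$ over $x<y$. By (10), the right side becomes $2\int f\log T'$, and Fubini's theorem applies because $\int f\,|\log T'|<\infty$. This proves (8).

*Step 3: a convex kernel for $d\ge2$.* We claim that the symmetric function

$$\Phi(p,q)=\mathbb E\,\psi(|e^p\omega-e^q\omega'|)-d(p+q)$$

is convex on $\mathbb R^2$.

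For $0\le\tau\le1$, consider the function on $\mathbb C^2$

$$F_\tau(z_1,z_2)=\psi\Big(\big\|\big(z_1-\tau z_2,\ \sqrt{1-\tau^2}\,z_2\big)\big\|\Big).$$

It is a nondecreasing convex function of the logarithm of the norm of a holomorphic map, so it is plurisubharmonic. The mean of a plurisubharmonic function over the torus $|z_1|=e^p$, $|z_2|=e^q$ is convex in $(p,q)$ [18, Ch. I, §5]. With $\theta$ a uniform angle, the mean of $F_\tau$ is

$$\mathbb E_\theta\,\psi\Big(\sqrt{e^{2p}+e^{2q}-2e^{p+q}\,\tau\cos\theta}\Big).$$

The inner product $\omega\cdot\omega'$ has the law of $\omega_1=\tau\cos\theta$, where $(\tau,\theta)$ are the polar coordinates of $(\omega_1,\omega_2)$. These coordinates are independent, and $\theta$ is uniform. Averaging over $\tau$ proves the claim. Since $\Phi$ is convex and grows at most linearly, it is also Lipschitz.

*Step 4: transport in the log-radius for $d\ge2$.* Let $g$ be the density of $R=\log|Z|$. Let $T$ be the increasing diffeomorphism such that $T(R)$ has the law of $\log|U|$. Both $R$ and $T(R)$ are integrable, because $f$ and $u$ are bounded and have logarithmic moments. As $U$ is radial,

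$$h(U)=h(\log|U|)+d\,\mathbb E\log|U|+\log|\mathbb S^{d-1}|,$$

and likewise for $Z$. Hence (8) is equivalent to

$$\mathbb E\,\Phi(T(R),T(R'))-\mathbb E\,\Phi(R,R')\ \ge\ 2\int g\log T'. \tag{11}$$

In these coordinates, Lemma 2(b) says that $\mathbb E\,\Phi(p,R')+\log g(p)$ is constant. So $\mathbb E\,\partial_1\Phi(p,R')=-g'(p)/g(p)$ for almost every $p$, and this function is bounded. Put $\xi(p)=T(p)-p$. By convexity and symmetry of $\Phi$, the left side of (11) is at least

$$2\,\mathbb E[\partial_1\Phi(R,R')\,\xi(R)]=-2\int g'\xi=2\int g\,(T'-1)\ \ge\ 2\int g\log T'.$$

In the integration by parts, the boundary terms vanish along suitable sequences because $g\xi$ is integrable. The integrals of $gT'\ge0$ converge monotonically. This proves (11). ∎

### C. Lower bound on Wyner's common information

By scaling, we may take $s=1$. Let $W$ satisfy $X-W-Y$ and $I(X,Y;W)<\infty$. Then $h(X,Y|W)=h(X,Y)-I(X,Y;W)$ is finite. For almost every $w$, the conditional law given $W=w$ is therefore a product of two regular densities. Applying (7) to each product and averaging gives

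$$h(X,Y|W)\le2h(Z)+\mathbb E\,\psi(|X-Y|)-\mathbb E\,\psi(|Z-Z'|).$$

Subtracting from $h(X,Y)$ proves (3). The limit (4) is proved in Appendix B. ∎

## VI. Proof of Theorem 2(ii)

We again take $s=1$. We will apply Lemma 1 with $u$ a narrow Gaussian density and $v$ close to $u$.

### A. Signed mixtures of Student densities

**Lemma 3.** *Let $A$ satisfy the support condition of Theorem 2(ii), and let $u$ be a Gaussian density. There are bounded, compactly supported functions $c_n$ such that $v_n=\mathbb E[c_n(A)f_A]$ are probability densities, $v_n\to u$ pointwise, and $\sup_n\|v_n/f\|_\infty<\infty$.*

*Proof.* Let $\mathcal B$ be the Banach space of functions $v$ such that $v/f$ is continuous and has a limit $\ell(v)$ at infinity, with norm $\|v/f\|_\infty$. We have $\ell(f_a)=1$. The map $a\mapsto f_a$ is continuous into $\mathcal B$, because $\log f$ is Lipschitz.

Let $\mathcal V\subset\mathcal B$ consist of the functions $\mathbb E[c(A)f_A]$ with $c$ bounded, measurable and compactly supported. Taking for $c$ normalized indicators of small balls shows that $f_a\in\overline{\mathcal V}$ for every $a$ in the support of $A$.

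Let $\Lambda$ be a continuous linear functional that vanishes on $\mathcal V$. By the Riesz representation theorem,

$$\Lambda(v)=\int v\,d\mu+b\,\ell(v),\qquad\text{where }\int f\,d|\mu|<\infty .$$

For complex $a$ with $|\operatorname{Im}a|<1/2$, the real part of $1+\sum_i(y_i-a_i)^2$ is at least $\frac34(1+|y-\operatorname{Re}a|^2)$. For real $a$,

$$f_a\le\big(2(1+|a|^2)\big)^{(\nu+d)/2}f. \tag{12}$$

Thus $f_a(y)/f(y)$ extends holomorphically in $a$, with local bounds that are uniform in $y$. It follows that $a\mapsto\Lambda(f_a)$ is real-analytic. It vanishes on the support of $A$, and hence everywhere. In other words, $\mu*f\equiv-b$.

Let $\phi$ be a Schwartz function whose Fourier transform has compact support not containing the origin. Since $\hat f$ is smooth and positive away from the origin, $\phi=\kappa*f$ for a Schwartz function $\kappa$ with $\int\kappa=0$. By (12) and Fubini's theorem,

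$$\int\phi\,d\mu=-b\int\kappa=0 .$$

So the Fourier transform of the tempered distribution $\mu$ is supported at the origin, and $\mu$ has a polynomial density $P$. The condition $\int|P|f<\infty$ forces $\deg P<\nu$. Then $P*f$ is a polynomial with the same top-degree part as $P$, and so $P\equiv-b$.

We have shown that $\Lambda(v)=b\,(\ell(v)-\int v)$. By the Hahn–Banach theorem, $\overline{\mathcal V}$ contains every $v\in\mathcal B$ with $\ell(v)=\int v$. In particular, it contains the densities

$$w_n=\Big(1-\int\theta_nf\Big)u+\theta_nf,\qquad\theta_n(y)=\frac{1+|y|^2}{n+|y|^2}.$$

These satisfy $f/n\le w_n\le u+f$, and they converge pointwise to $u$. Choose an element of $\mathcal V$ within distance $1/(2n)$ of $w_n$. It is positive, and its integral is within $1/(2n)$ of one. Normalizing it gives $v_n$. ∎

### B. The gain from a narrow component

Let $u$ be the density of $\delta N$, where $0<\delta\le1$, and define

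$$\zeta(y)=-\log f(0)+(\nu+d)\int_0^\infty\Big(\varphi_\nu(t)-e^{-\delta^2t^2/2}j(t|y|)\Big)m(t)\,\frac{dt}t .$$

For $t\le1$, the bracket is bounded in absolute value by

$$1-\varphi_\nu(t)+t^2+\min\{2,t^2|y|^2\}.$$

Moreover, $\int_0^1(1-\varphi_\nu(t))\,dt/t<\infty$, because $Z$ has a logarithmic moment. For $t\ge1$, the bracket decays exponentially, uniformly in $y$, while $m$ grows polynomially. For fixed $\delta$, the integral of the absolute value is therefore $O(\log(2+|y|))$. This justifies the exchanges of integrals below.

By (5) and (6),

$$\int\zeta f_a=-\log f(0)+(\nu+d)\int_0^\infty\Big(1-e^{-\delta^2t^2/2}j(t|a|)\Big)\varphi_d(t)\frac{dt}t=H(u,f_a).$$

Take $c_n$ and $v_n$ from Lemma 3. By dominated convergence,

$$\mathbb E[c_n(A)H(u,f_A)]=\int\zeta v_n\ \longrightarrow\ \int\zeta u .$$

Likewise $h(v_n)\to h(u)$, since $|v_n\log v_n|$ is bounded by a fixed multiple of $f^{1-\epsilon}$, which is integrable for small $\epsilon>0$. The quantity $\Delta$ of Lemma 1, for the triple $(u,v_n,c_n)$, therefore tends to

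$$d\log(2\pi e\delta^2)-h(f)-\int\zeta u. \tag{13}$$

Using (5) once more,

$$\int\zeta u=-\log f(0)+(\nu+d)\int_0^\infty\big(\varphi_\nu(t)-e^{-\delta^2t^2}\big)m(t)\frac{dt}t\ \le\ B_0-\frac{\nu+d}e\int_1^{1/\delta}m(t)\frac{dt}t,$$

where $B_0$ does not depend on $\delta$. Since $\nu<d$, the last integral grows like $\delta^{-(d-\nu)/2}$ as $\delta\to0$. It dominates the logarithm in (13), so (13) is positive for small $\delta$.

Fix such a $\delta$, and then an $n$ for which $\Delta>0$. The bound $|c_n(a)|u\le Bf_a$ holds for some $B$, because $c_n$ is bounded with compact support and $u$ is Gaussian. Lemma 1 now gives $C(X;Y)<I(X,Y;A)$. ∎

## VII. Vector Wyner's Common Information

Sula and Gastpar [7] ask for bounds that allow arbitrary dependence between two vectors. Theorem 1 gives such bounds for regular pairs of equal dimension. Since $C(X;Y)$ is invariant under separate invertible affine maps of $X$ and $Y$, the bounds may be optimized over these maps. For the same reason, Theorem 2 holds when the two noises share any nonsingular scatter matrix.

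Inequality (7) also adds over blocks of coordinates, because entropy is subadditive. Suppose that the noise consists of independent Student blocks of dimensions $d_k$, with $\nu_k\ge d_k$ degrees of freedom. Then every signal with a logarithmic moment is optimal, however its coordinates depend on one another. This covers independent Cauchy coordinates in every dimension.

The exact value of $C(X;Y)$ for $\nu<d$ remains open.

## Appendix A: Proof of Lemma 2(a)

Let $J_\alpha,Y_\alpha$ be the Bessel functions of the first and second kinds, and put $M_\alpha(y)=\frac{\pi y}2\big(J_\alpha(y)^2+Y_\alpha(y)^2\big)$. The Grosswald–Ismail formula [14], [15] states that, for $\alpha,z>0$,

$$\frac{K_{\alpha-1}(\sqrt z)}{\sqrt z\,K_\alpha(\sqrt z)}=\frac2\pi\int_0^\infty\frac{dy}{(z+y^2)M_\alpha(y)}. \tag{14}$$

We have $M_{1/2}\equiv1$. We also use two consequences of Nicholson's formula [19, §§13.73–13.74]:

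- For fixed $y>0$, $M_\alpha(y)$ increases with $\alpha\ge0$.
- For fixed $\alpha>1/2$, $M_\alpha(y)$ decreases in $y$, with limit $1$.

Since $(t^\alpha K_\alpha(t))'=-t^\alpha K_{\alpha-1}(t)$, formula (14) gives

$$-m'(t)=t\,k(t^2)\,m(t),\qquad k(z)=\frac2\pi\int_0^\infty\frac{\eta(y)\,dy}{z+y^2},\qquad\eta=\frac1{M_{d/2}}-\frac1{M_{\nu/2}}\ge0 .$$

Thus $k$ is completely monotone, and so is $m(\sqrt z)=\exp(-\frac12\int_0^zk)$.

We claim that $z^{1-d/2}k(z)$ is also completely monotone. For $d\ge2$, it is a product of completely monotone functions. For $d=1$, the bounded function $\eta=1-1/M_{\nu/2}$ decreases to zero, and integration by parts gives

$$\sqrt z\,k(z)=\frac2\pi\int_0^\infty\arctan\Big(\frac y{\sqrt z}\Big)\big(-\eta'(y)\big)\,dy .$$

Each $\arctan(y/\sqrt z)$ is positive, and the negative of its derivative in $z$ is $y/(2\sqrt z\,(z+y^2))$, which is completely monotone. This proves the claim.

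It follows that $-t^{1-d}m'(t)$ is completely monotone as a function of $t^2$. By Bernstein's theorem, there is a positive measure $\mu$ with

$$-m'(t)=t^{d-1}\int_{[0,\infty)} e^{-\lambda t^2}\mu(d\lambda).$$

The left side has integral $m(0)-m(\infty)=1$, so $\mu$ has no atom at zero. Hence $-m'$ is the density of $\Sigma|N|$, for a positive random variable $\Sigma$ independent of $N$.

Finally, substitute $m(t)=\int_t^\infty(-m')$ in (2) and exchange the nonnegative integrals. This gives $\psi(r)=\int_0^r\chi(\tau)\,d\tau/\tau$, where

$$\chi(r)=(\nu+d)\,\mathbb E\big[1-j(r\Sigma|N|)\big]=(\nu+d)\,\mathbb E\big[1-e^{-\Sigma^2r^2/2}\big].$$

The last expression has all the stated properties. ∎

## Appendix B: The Gaussian Limit

Let $s=\sigma\sqrt\nu$. As $\nu\to\infty$, $\varphi_\nu(t)$ increases to $1$ and $\nu(1-\varphi_\nu(t)^2)\to t^2$. Also,

$$\int_0^\infty t\,\varphi_d(t)\,dt=2\,\mathbb E\,G_d=d .$$

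The function $t\,m(t)$ is integrable once $\nu>d+4$, and it decreases with $\nu$. Using $1-j(r)\le r^2/(2d)$ and dominated convergence,

$$\mathbb E\,\psi(|X-Y|/s)\le\frac{\nu+d}\nu\int_0^\infty t\,m(t)\,dt\ \longrightarrow\ d .$$

By Fatou's lemma,

$$\liminf_{\nu\to\infty}\mathbb E\,\psi(|Z-Z'|)=\liminf_{\nu\to\infty}\,(\nu+d)\int_0^\infty\big(1-\varphi_\nu(t)^2\big)m(t)\frac{dt}t\ \ge\ d .$$

Each coordinate of $sZ$ has variance $\sigma^2\nu/(\nu-2)$, so

$$2h(sZ)\le d\log\frac{2\pi e\sigma^2\nu}{\nu-2}.$$

Inserting these three estimates in (3) proves (4). ∎
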